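# Independent Polynomial Features in Transfer Learning: Linear Structure and Error Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The transfer learning framework of Jiao, Lin, Luo and Yang adds to a pretrained representation $h$ a downstream term $Q$ that is independent of it. Its faster rates for partial transfer rest on a further assumption, that $Q(x)=q(Ax)$ for a matrix $A$ with $d^*<d$ rows. We prove that for polynomial features this assumption is a consequence of independence. The input may be any random vector in $\mathbb R^d$ with finite moments, observed with any positive amount of Gaussian noise. If $h$ has Jacobian rank $r$, there is one matrix $A$ with at most $d-r$ rows such that every polynomial independent of $h$, of any degree, is a function of $Ax$.

More generally, each member of a pairwise independent family of polynomial maps has its own input directions, at least as many as its rank, along which all the other members are constant. These bounds are sharp. They give a general structure theorem for the unlinking problem of Kagan, Linnik and Rao, without Gaussianity or convexity. They also yield identifiability of nonlinear ICA with polynomial encoders, identification of sufficient invariant representations from as few as two domains, and a nearly minimax downstream risk bound.

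## 1 Introduction

Transfer learning uses a representation trained on large upstream samples to reduce the number of labels needed for a new task. When the representation contains all the relevant information, the gain is quantified by Tripuraneni et al. (2020) and Du et al. (2021). Otherwise an additional function must be learned downstream. Xu et al. (2025) show that such a residual protects against negative transfer, but an unrestricted residual is still a function of all $d$ inputs.

Jiao et al. (2024) require the residual $Q$ to be independent of the representation $h$. They then model it as $Q(x)=q(Ax)$, and interpret the number $d^*$ of rows of $A$ as the strength of the independence constraint. Their rate for partial transfer depends on $d^*$ in place of $d$. The passage from independence to a linear projection is a modelling choice in their work, and there is no evident reason for it to be an implication.

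For Gaussian inputs this is a classical question. Kagan, Linnik and Rao (1973) asked whether two independent polynomials of a standard Gaussian vector are *unlinked*, that is, depend on disjoint coordinates after a rotation. Beyond the special cases in their book, positive answers are known when both polynomials are convex (Hargé, 2005; Bhandari and Basu, 2006), symmetric and quasi-convex (Hong and Hu, 2020), or certain sums of squared Wiener chaoses (Malicet et al., 2016). These results use both the exact Gaussian law and the shape of the polynomials.

A related question is whether independence identifies features. It does for linear maps (Comon, 1994), and it does not for general smooth maps (Hyvärinen and Pajunen, 1999). Known remedies include auxiliary variables (Khemakhem et al., 2020), conformal mixing (Buchholz et al., 2022), and polynomial decoders of bounded degree whose coefficient matrix has full column rank (Ahuja et al., 2023, 2024).

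We address three questions left by this literature.

- (i) Does independence from a nonlinear representation force a linear dimension reduction, and by how many dimensions?
- (ii) What do the upstream requirements of independent coordinates and domain invariance identify?
- (iii) How many downstream labels does independence save?

We answer them for polynomial features of unrestricted degree, which include networks of any depth with polynomial activations. Independence gives
$$d^*\le d-\operatorname{rank}h$$
over a nonparametric class of input laws. To our knowledge this is new even for the standard Gaussian law. Some restriction on the features is necessary, since the statement fails for general smooth functions.

Section 2 gives the setup and Section 3 the main results. Section 4 contains examples on sharpness, and Section 5 concludes. The theorems are proved in the Supplementary Material.

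## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $|E|$ for Lebesgue measure, $\mathbb B$ for the closed unit ball, and $\Pi_V$ for the orthogonal projection onto a subspace $V$. Also $[p]=\{1,\dots,p\}$ and $\sigma(t)=1/(1+e^{-t})$. Inside expectations we often write $f$ for $f(X)$.

### 2.1 Setup

We use the model of Jiao et al. (2024). Upstream observations $(X,Y,S)$ carry a domain label $S\in[p]$ and satisfy
$$Y=F_S^*h^*(X)+\varepsilon,\qquad \mathbb E[\varepsilon\mid X,S]=0. \tag{1}$$
A representation $h$ is *invariant* if $h(X)$ has the same law in every domain. It is *sufficient* if $X$ and $Y$ are conditionally independent given $h(X)$ in every domain.

Downstream observations $(X_T,Y_T)$ have regression function, or log-odds,
$$f_T^*=F_T^*h^*+Q^*,\qquad Q^*(X_T)\perp\!\!\!\perp h^*(X_T). \tag{2}$$
We do not assume that $Q^*$ factors through a linear projection.

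### 2.2 Function class and measure

**Polynomial features.** For a polynomial map $f:\mathbb R^d\to\mathbb R^a$, define
$$\operatorname{rank}f=\max_x\operatorname{rank}Df(x),\qquad \mathcal N(f)=\{v:\partial_vf\equiv0\},\qquad d^*(f)=d-\dim\mathcal N(f).$$
Thus $d^*(f)$ is the least number of rows of a matrix $A$ with $f(x)=q(Ax)$. We always have $\operatorname{rank}f\le d^*(f)$, and the gap can be large: $\|x\|^2$ has rank $1$ and $d^*=d$.

The rank of $f$ *on* an affine subspace is the rank of its restriction. We write $\mathbb R[f]$ for the algebra of polynomials in the coordinates of $f$.

**Distance covariance.** For random variables $U\in\mathbb R^a$ and $W\in\mathbb R$, let
$$\Delta(t,s)=\mathbb Ee^{\mathrm i(t^\top U+sW)}-\mathbb Ee^{\mathrm it^\top U}\,\mathbb Ee^{\mathrm isW}.$$
The squared distance covariance of Székely et al. (2007) is
$$\mathcal V[U,W]=c_a\int\frac{|\Delta(t,s)|^2}{\|t\|^{a+1}s^2}\,dt\,ds,$$
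where $c_a>0$ is a constant. Jiao et al. use it as the penalty that enforces (2).

## 3 Main results

### 3.1 Results for independent features

**Assumption 1** (Regularity of the input law).

- (A1) $\mathbb E\|X\|^j<\infty$ for every $j\ge1$.
- (A2) $X$ has a density $\rho:\mathbb R^d\to(0,\infty)$, and for some $\kappa\ge0$,
$$\rho(x)^2\le e^{\kappa}\rho(x+v)\rho(x-v)\qquad\text{for all }x\in\mathbb R^d,\ v\in\mathbb B.$$

**Remark 1.** Condition (A2) holds when $\log\rho$ is Lipschitz or has Hessian bounded below. This covers nondegenerate Gaussian laws and products of Laplace or logistic laws. The condition survives multiplication of $\rho$ by a function bounded away from zero and infinity.

It also survives convolution. Let $X=X_0+\xi$, where $\xi$ is independent of $X_0$ and has a bounded density $\varphi$ satisfying (A2). By Cauchy–Schwarz,
$$\rho(x)\le e^{\kappa/2}\,\mathbb E\sqrt{\varphi(x+v-X_0)\varphi(x-v-X_0)}\le e^{\kappa/2}\sqrt{\rho(x+v)\rho(x-v)}.$$
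Hence Assumption 1 holds for any signal with finite moments, possibly discrete or singular, plus arbitrarily small Gaussian noise.

**Theorem 1** (Independence forces dimension reduction). *Suppose Assumption 1 holds, and let $h$ be a polynomial map of rank $r$.*

*(a) There is a matrix $A_h$ with at most $d-r$ rows, depending only on $h$ and the law of $X$, with the following property. Every polynomial $Q$ with $Q(X)\perp\!\!\!\perp h(X)$ has the form $Q(x)=q(A_hx)$, where $q$ is a polynomial of the same degree.*

*(b) Let $Q$ be a polynomial map. Suppose only that, for some $M,c>0$,*
$$\mathbb E\big[P^2\,\mathbf 1\{\|Q\|\le M\}\big]\ge c\,\mathbb E[P^2]\qquad\text{for all }P\in\mathbb R[h]. \tag{3}$$
*Then $h$ has rank $r$ on every translate of $\mathcal N(Q)$. In particular $d^*(Q)\le d-r$.*

**Remark 2.** Condition (3) is much weaker than independence. It holds whenever
$$\mathbb P\big(\|Q(X)\|\le M\mid h(X)\big)\ge c\quad\text{almost surely}. \tag{4}$$
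In part (a), the matrix $A_h$ depends on neither the downstream labels nor the degree of $Q$. So every limit in probability of polynomials independent of $h(X)$ is also a function of $A_hX$.

**Remark 3** (Idea of the proof). If $h$ loses rank on a translate of $\mathcal N(Q)$, some nonzero $P\in\mathbb R[h]$ vanishes there. We reweight the input law by $P^{2N}$. The main step shows that the reweighted law moves far from the zeros of $P$ while remaining spread out at unit scale. Far from $\mathcal N(Q)$, however, the set where $Q$ is bounded fills a vanishing fraction of each unit ball. This contradicts (3).

**Theorem 2** (Structure of independent polynomial statistics). *Suppose Assumption 1 holds. Let $f_1,\dots,f_J$, $J\ge2$, be polynomial maps of ranks $r_1,\dots,r_J\ge1$ such that $f_1(X),\dots,f_J(X)$ are pairwise independent. There is an invertible linear change of variables $x\mapsto(y_1,\dots,y_J,w)$ such that, for each $j$:*

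1. *$f_j$ depends only on the blocks $y_j$ and $w$;*
2. *for every fixed $w$, the map $y_j\mapsto f_j(y_j,w)$ has rank $r_j$.*

*Consequently $\sum_jr_j\le d$. If equality holds, then $w$ is absent, $\dim y_j=r_j$, and $f_j$ depends on $y_j$ alone. If $X\sim N(0,I_d)$, the change of variables can be chosen orthogonal.*

**Remark 4.** Each independent feature can thus be varied along fixed input directions without changing any other feature. In particular, there are at most $d$ pairwise independent nonconstant polynomials.

For standard Gaussian inputs, Theorem 2 gives partial unlinking of every independent pair, and complete unlinking when the ranks sum to $d$. It does not assert that $w$ is absent in other cases. Under Assumption 1 it need not be (Example 1).

### 3.2 Results for upstream training

Jiao et al. match the representation to a product law in order to disentangle it. For a lossless polynomial encoder, this requirement identifies the sources.

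**Theorem 3** (Identifiability of polynomial ICA). *Let $Z\in\mathbb R^d$, $d\ge2$, satisfy Assumption 1 and have independent coordinates, at most one of them Gaussian. Let $g:\mathbb R^d\to\mathbb R^{d'}$ and $h:\mathbb R^{d'}\to\mathbb R^d$ be polynomial maps with $h\circ g$ injective, and put $X=g(Z)$. If the coordinates of $h(X)$ are pairwise independent, then*
$$h_j(X)=q_j(Z_{\pi(j)}),\qquad j\in[d],$$
*for a permutation $\pi$ and strictly monotone polynomials $q_j$.*

**Remark 5.** No auxiliary variable or degree bound is needed. Unlike Ahuja et al. (2023), we require a polynomial encoder. In return there is no rank condition on the coefficients of $g$, and $d'=d$ is allowed.

We next consider invariance.

**Assumption 2** (Variation across domains).

- (A3) The domains have positive densities $\rho_1,\dots,\rho_p$, and $\rho_1$ satisfies Assumption 1.
- (A4) For some subspace $V_0$, we have $\max_s\rho_s(x)/\rho_1(x)\to\infty$ as $\operatorname{dist}(x,V_0)\to\infty$.

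**Theorem 4** (Sufficient and invariant representations). *Suppose Assumption 2 holds, and let $h$ be an invariant polynomial map.*

*(a) We have $\operatorname{rank}h\le\dim V_0$.*

*(b) Suppose (1) holds with $h^*$ polynomial of rank $\dim V_0$, and the matrix with rows $F_s^*$ has full column rank. If $h$ is also sufficient, then $h^*$ is almost everywhere a function of $h$, and*
$$\ker Dh^*(x)\subseteq\ker Dh(x)\ \text{ for almost every }x,\qquad \mathcal N(h^*)\subseteq\mathcal N(h).$$

**Remark 6.** Let $X=(Z,W)$ have independent blocks. Suppose the content $Z$ satisfies Assumption 1 and has the same law in two domains, while $W\sim N(\mu_s,\Sigma_s)$ with $0\prec\Sigma_1\prec\Sigma_2$. Then (A4) holds with $V_0=\{w=0\}$. Taking $h^*(x)=z$ in part (b) shows that every sufficient invariant polynomial representation recovers $Z$ and ignores $W$. Two input laws suffice, whatever the degree and the dimension of $W$. Further tasks are needed only for the rank condition on the rows $F_s^*$.

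### 3.3 Results for downstream prediction

Training enforces independence only approximately. The dimension reduction is stable under this relaxation.

**Theorem 5** (Stability). *In the setting of Theorem 1, $A_h$ can be chosen so that the following also holds. For every $k$ there are $C,\gamma>0$, depending on $k$, $h$ and the law of $X$, such that*
$$\min_{\deg q\le k}\mathbb E\big(Q(X)-q(A_hX)\big)^2\le C\,\mathcal V[h(X),Q(X)]^{\gamma}$$
*for every polynomial $Q$ with $\deg Q\le k$ and $\mathbb EQ^2\le1$.*

The constants in Theorem 5 are not explicit. The next result does not use them.

**Assumption 3** (Downstream classification).

- (A5) $X_T$ satisfies Assumption 1, and $Y_T\mid X_T\sim\mathrm{Ber}(\sigma(f_T^*(X_T)))$ with $f_T^*$ as in (2).
- (A6) $h^*$ takes values in $\mathbb R^r$, and $g(X_T)$ is a measurable function of $h^*(X_T)$ for some polynomial map $g$ of rank $r$.
- (A7) $Q^*$ is a polynomial of degree at most $k$, where $k\ge1$.

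Condition (A6) allows $h^*$ to be any injective measurable transform of polynomial features, such as one that makes them uniform on $[0,1]^r$.

Let $\hat h:\mathbb R^d\to\mathbb R^r$ be any measurable representation fixed by upstream training. Given $m$ independent downstream observations, let $\hat c$ minimize the empirical classification error over
$$\mathcal C=\big\{x\mapsto\mathbf 1\{F\hat h(x)+q(Ax)\ge0\}:\ F\in\mathbb R^{1\times r},\ A\in\mathbb R^{(d-r)\times d},\ \deg q\le k\big\}.$$
Write $\mathcal E$ for the excess misclassification risk over the Bayes rule, and put $K=\binom{d-r+k}{k}$.

**Theorem 6** (Excess risk for the downstream task). *Under Assumption 3,*
$$\mathbb E\,\mathcal E(\hat c)\le\frac12\inf_F\mathbb E\big|F\hat h(X_T)-F_T^*h^*(X_T)\big|+C\sqrt{\frac{(K+d^2)\log(k+2)}{m}}.$$
*Conversely, for $1\le r<d$ there are an input law and an $h^*$ for which every estimator, even one that knows both, has worst-case expected excess risk at least $c\min\{1,\sqrt{K/m}\}$ under Assumption 3. The constants $C,c>0$ are universal.*

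**Remark 7.** For fixed $d$ and an accurate upstream representation, the label complexity is of order $k^{d-r}$, up to a logarithm. Without independence, the same lower-bound construction applied to all $d$ coordinates gives $k^d$. In the worst case, independence therefore saves exactly $r$ dimensions. A guarantee with $d^*<d-r$ needs a further assumption.

## 4 Examples on sharpness

**Example 1** (The dimension bounds are attained simultaneously). Let $R=\sum_jr_j\le d$. For $x=(y,w)\in\mathbb R^R\times\mathbb R^{d-R}$, set
$$u_i=y_i^3+y_i+\|w\|^2,\qquad i\in[R].$$
Let $\psi(t)\propto e^{-|t|^{1/3}}$ be a probability density, let $\phi$ be the standard Gaussian density, and put
$$\rho_0(y,w)=\phi(w)\prod_i\psi(y_i^3+y_i)(3y_i^2+1).$$
Under $\rho_0$, the vector $u$ has density $\pi(u)=\int\phi(w)\prod_i\psi(u_i-\|w\|^2)\,dw$. Since $\big||t-s|^{1/3}-|t|^{1/3}\big|\le|s|^{1/3}$, the ratio $\pi(u)/\prod_i\psi(u_i)$ is bounded away from zero and infinity.

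Under the density $\rho=\rho_0\prod_i\psi(u_i)/\pi(u)$, the $u_i$ are independent. This density is within constant factors of $\phi(w)\prod_ie^{-|y_i|}(3y_i^2+1)$, so it satisfies Assumption 1. Group the $u_i$ into maps $f_j$ with $r_j$ coordinates. Then
$$\operatorname{rank}f_j=r_j,\qquad d^*(f_j)=d-\sum_{i\ne j}r_i\qquad\text{for every }j.$$

**Example 2** (Condition (A2) cannot be dropped). Define $X_i$ by $X_i^3+X_i=Z_i$, where $Z_1,Z_2$ are independent standard Gaussians. The law of $X$ is a smooth positive product density with all moments. The polynomials $h=Z_1+Z_2$ and $Q=Z_1-Z_2$ of $X$ are independent, but $d^*(Q)=2=d$. The conclusion of Theorem 3 also fails for these sources.

**Example 3** (Moments are needed for the implication from (4)). Let $y$ be standard Cauchy and independent of $w\sim N(0,I_2)$, so that (A2) holds. Take $h=yw$ and $Q=w$. Given $h=u$, the density of $\|w\|$ is proportional to $t^2e^{-t^2/2}/(t^2+\|u\|^2)$. This law is stochastically dominated by $\chi_3$, so (4) holds. Yet $\operatorname{rank}h+d^*(Q)=4>3$.

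**Example 4** (Neither map can be arbitrary). Under $N(0,I_3)$, the function $Q=x_2\cos x_1+x_3\sin x_1$ is independent of $h=x_1$ and is constant along no direction. Under $N(0,I_4)$, write $x=(u,v)$ with $u,v\in\mathbb R^2$. The Lipschitz function $h=\min(\|u\|,\|v\|)$ is independent of $Q=\|u\|^2-\|v\|^2$, by the memoryless property of the exponential law. Here $d^*(Q)=4$.

**Example 5** (Theorem 4(b) needs sufficiency). In domain $s\in\{1,2\}$, take independent $z_1,z_2\sim N(0,I_2)$ and $w\sim N(0,sI_2)$. The variable $T=(\|w\|^2-\|z_1\|^2-2\|z_2\|^2)/2$ has characteristic function $[(1-\mathrm ist)(1+\mathrm it)(1+2\mathrm it)]^{-1}$. Its real part is $[(1+t^2)(1+4t^2)]^{-1}$ in both domains. Thus $T^2$ is invariant although it depends on $w$.

## 5 Conclusion

For polynomial features of noisy inputs, independence implies linear structure. This turns the index model for the downstream residual into a theorem, with the sharp value $d^*=d-r$. The same mechanism identifies independent sources and sufficient invariant representations. Efficient computation of $A_h$ and the best exponent in Theorem 5 are left open.

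---

# Supplementary Material

Sections A, B and C prove the results of Sections 3.1, 3.2 and 3.3. Section D states the cited results (D1)–(D4).

## A Proofs of Section 3.1

### A.1 Reweighting by a high power of a polynomial

High moments have been used to study Gaussian polynomials, for example by Malicet et al. (2016). Semi-log-convexity of Gaussian convolutions is used for anticoncentration by Eldan and Lee (2018). The next lemma shows that the weak form (A2) survives polynomial reweighting on a set of high probability, with a constant independent of the power.

**Lemma 1.** *Suppose Assumption 1 holds, and let $P$ be a nonzero polynomial. For an integer $n\ge1$, put $N=n^2$, and let $\mathbb P_N$ have density*
$$\rho_N=P^{2N}\rho\,/\,\mathbb E[P^{2N}].$$
*There are constants $c_1,C_2>0$ and Borel sets $G_N$ with $\mathbb P_N(G_N)\to1$ such that, for all large $n$:*

*(i) every point of $G_N$ is at distance at least $c_1n$ from every real zero of $P$;*

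*(ii) every Borel set $E\subseteq G_N$ satisfies*
$$\mathbb P_N(E)\le C_2\sup_y\frac{|E\cap(y+\mathbb B)|}{|\mathbb B|}.$$

*Proof.* The normalizing constant is positive, and it is finite by (A1).

*Step 1: a moment bound.* Fix $u\in\mathbb B$. By (A2), the sequence $j\mapsto\log\rho(x+ju)+\kappa j^2/2$ is convex on $\mathbb Z$. Comparing its values at $0$ and $\pm n$ gives
$$\rho(x)\le e^{\kappa N/2}\sqrt{\rho(x+nu)\rho(x-nu)}. \tag{5}$$
For $P(x)\ne0$, define
$$R_x(u)=\frac{P(x+nu)P(x-nu)}{P(x)^2}.$$
By (5) and Cauchy–Schwarz,
$$\int|R_x(u)|^N\rho_N(x)\,dx\le e^{\kappa N/2}\int\sqrt{\rho_N(x+nu)\rho_N(x-nu)}\,dx\le e^{\kappa N/2}.$$
Markov's inequality yields
$$\mathbb P_N\big(|R_X(u)|>2e^{\kappa/2}\big)\le2^{-N}. \tag{6}$$

*Step 2: interpolation.* Let $k=\deg P$. Choose $u_1,\dots,u_L\in\mathbb B$ so that no nonzero polynomial of degree at most $2k$ vanishes at all of them. Set
$$G_N=\Big\{x:\ P(x)\ne0,\ \max_l|R_x(u_l)|\le2e^{\kappa/2}\Big\}.$$
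By (6), $\mathbb P_N(G_N)\ge1-L2^{-N}$.

The polynomial $R_x$ has degree at most $2k$. By equivalence of norms, its coefficients are bounded uniformly over $n$ and $x\in G_N$. It is even and $R_x(0)=1$. Hence, for a constant $C_1\ge1$ independent of $n$,
$$|R_x(u)-1|\le C_1\|u\|^2\qquad(x\in G_N,\ u\in\mathbb B). \tag{7}$$
In particular $P(x+nu)\ne0$ when $\|u\|<C_1^{-1/2}$. This proves (i).

*Step 3: spreading at unit scale.* Let $N\ge2C_1$, $x\in G_N$ and $v\in\mathbb B$. By (7),
$$R_x(v/n)^N\ge(1-C_1/N)^N\ge e^{-2C_1}.$$
Put $C_2=e^{2C_1+\kappa/2}$. Together with (A2), this gives
$$\rho_N(x)\le C_2\sqrt{\rho_N(x+v)\rho_N(x-v)}\le\frac{C_2}{2}\big(\rho_N(x+v)+\rho_N(x-v)\big).$$
Averaging over $v\in\mathbb B$, we obtain
$$\rho_N(x)\le\frac{C_2}{|\mathbb B|}\int_{x+\mathbb B}\rho_N(y)\,dy.$$
Integrating over $x\in E$ and applying Fubini's theorem proves (ii). ∎

### A.2 Sublevel sets of a polynomial

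The next two lemmas amount to the fact, due to Hörmander (1955), that translates of a polynomial $Q$ tend to infinity as the translation moves away from $\mathcal N(Q)$. We include a proof.

**Lemma 2.** *Let $\mathcal A$ be an algebra of real polynomials that contains the constants and is closed under partial differentiation. Then $\mathcal A$ is generated by the linear forms it contains.*

*Proof.* Choose linear coordinates $(u,w)$ so that the $u_i$ form a basis of the linear forms in $\mathcal A$. Suppose $f\in\mathcal A\setminus\mathbb R[u]$ has minimal degree. All its first derivatives lie in $\mathbb R[u]$. Thus $\partial_{w_j}f\in\mathbb R[u]$, and $\partial_{u_i}\partial_{w_j}f=\partial_{w_j}\partial_{u_i}f=0$.

Each $\partial_{w_j}f$ is therefore constant, so $f=a^\top w+g(u)$. Then $a^\top w\in\mathcal A$, which forces $a=0$. This contradicts the choice of $f$. ∎

**Lemma 3.** *For a polynomial map $Q$ and $M>0$, let*
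$$\eta(y)=\frac{|\{v\in\mathbb B:\|Q(y+v)\|\le M\}|}{|\mathbb B|}.$$
*Then $\eta(y)\to0$ as $\operatorname{dist}(y,\mathcal N(Q))\to\infty$.*

*Proof.* Suppose $\eta(y_j)\ge c>0$ along a sequence. We show that $\operatorname{dist}(y_j,\mathcal N(Q))$ is bounded.

First, the coefficients of $Q(y_j+\cdot)$ are bounded. Otherwise, along a subsequence, their norms $t_j$ tend to infinity and $Q(y_j+\cdot)/t_j$ converges uniformly on $\mathbb B$ to a nonzero polynomial map $\tilde Q$. The set defining $\eta(y_j)$ then lies in $\{v\in\mathbb B:\|\tilde Q(v)\|\le\epsilon_j\}$ with $\epsilon_j\to0$. Its measure tends to zero, because the zero set of $\tilde Q$ is null. This is a contradiction.

Let $\mathcal A$ consist of the polynomials $f$ for which $(\partial^\alpha f(y_j))_j$ is bounded for every multi-index $\alpha$. This is an algebra that contains the constants and is closed under differentiation. We have just shown that it contains the coordinates of $Q$.

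By Lemma 2, $\mathcal A$ is generated by linear forms that are bounded along $(y_j)$. Their common kernel lies in $\mathcal N(Q)$, and $y_j$ stays within bounded distance of that kernel. ∎

### A.3 Proof of Theorem 1

*Part (b).* Put $V=\mathcal N(Q)$, and suppose $h$ has rank less than $r$ on $b+V$. By (D1), some $r$ coordinates of $h$ are algebraically independent, while their restrictions to $b+V$ are algebraically dependent. Hence some nonzero $P\in\mathbb R[h]$ vanishes on $b+V$.

Apply Lemma 1 to $P$, and let $E_N=G_N\cap\{\|Q\|\le M\}$. By Lemma 1(i), any unit ball meeting $E_N$ has its centre at distance at least $c_1n-1-\|b\|$ from $V$. Lemma 1(ii) and Lemma 3 give $\mathbb P_N(E_N)\to0$. Therefore
$$\mathbb P_N(\|Q\|\le M)\le\mathbb P_N(E_N)+\mathbb P_N(G_N^c)\longrightarrow0.$$
But (3), applied to $P^N\in\mathbb R[h]$, says that this probability is at least $c$. The contradiction proves the rank statement, which implies $\dim V\ge r$.

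*Part (a).* Let $\mathcal B(h)$ be the set of scalar polynomials $Q$ for which some $C_Q<\infty$ satisfies
$$\mathbb E[P^2Q^2]\le C_Q\,\mathbb E[P^2]\qquad\text{for all }P\in\mathbb R[h].$$
This set contains every polynomial independent of $h(X)$. By Markov's inequality, every finite tuple from $\mathcal B(h)$ satisfies (3) with $c=1/2$ and a suitable $M$.

Define $V_h=\bigcap_{Q\in\mathcal B(h)}\mathcal N(Q)$. In finite dimension this equals a finite subintersection, so part (b) gives $\dim V_h\ge r$. Let the rows of $A_h$ be an orthonormal basis of $V_h^\perp$. Then
$$Q(x)=Q(A_h^\top A_hx)\qquad\text{for every }Q\in\mathcal B(h). \tag{8}$$
Take $q(t)=Q(A_h^\top t)$. ∎

### A.4 Proof of Theorem 2

Put $U_j=\bigcap_{i\ne j}\mathcal N(f_i)$ and $U_0=\bigcap_i\mathcal N(f_i)$. By pairwise independence, every coordinate of $(f_i)_{i\ne j}$ belongs to $\mathcal B(f_j)$. Theorem 1(b) shows that $f_j$ has rank $r_j$ on every translate of $U_j$.

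Let $W_j$ be a complement of $U_0$ in $U_j$. Since $f_j$ is constant along $U_0$, it has rank $r_j$ on every translate of $W_j$.

The sum of the $W_j$ is direct. Indeed, if $v_j\in W_j$ and $\sum_jv_j=0$, then $v_j=-\sum_{i\ne j}v_i\in\mathcal N(f_j)$. Hence $v_j\in W_j\cap U_0=\{0\}$.

Take $y_j$ to be coordinates on $W_j$, and $w$ to be coordinates on a complement of their sum. Both stated properties follow. Since $\dim W_j\ge r_j$, so do the inequality $\sum_jr_j\le d$ and its equality case.

Now let $X\sim N(0,I_d)$. The vector $\Pi_{\mathcal N(f_j)}X$ is independent of $f_j(X)$, so we may append it to $(f_i)_{i\ne j}$. Theorem 1(b) then gives rank $r_j$ on every translate of
$$W_j'=U_j\cap\mathcal N(f_j)^\perp.$$
For $i\ne j$ we have $W_i'\subseteq\mathcal N(f_j)$, so the subspaces $W_j'$ are mutually orthogonal. Use orthonormal coordinates on them and on the orthogonal complement of their sum. ∎

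## B Proofs of Section 3.2

### B.1 Proof of Theorem 3

Put $T=h\circ g$. By invariance of domain, no coordinate of $T$ is constant. The equality case of Theorem 2 gives $T_j(z)=q_j(b_j^\top z)$, where the matrix $B$ with rows $b_j^\top$ is invertible.

Since $T$ is injective, each $q_j$ is injective and hence strictly monotone. Thus the variables $b_j^\top Z$ are pairwise independent.

Fix $i\ne j$. By (D2), $b_{il}b_{jl}=0$ whenever $Z_l$ is not Gaussian. At most one index $l$ remains. The identity
$$0=\operatorname{Cov}(b_i^\top Z,b_j^\top Z)=\sum_lb_{il}b_{jl}\operatorname{Var}Z_l$$
gives $b_{il}b_{jl}=0$ for that index too. Each column of the invertible matrix $B$ therefore has exactly one nonzero entry, so $B$ is a scaled permutation matrix. Absorb the scales into the $q_j$. ∎

### B.2 Proof of Theorem 4

*Part (a).* Write $\mathbb E_s$ for expectation in domain $s$, and put $\Lambda=\sum_s\rho_s/\rho_1$. For $P\in\mathbb R[h]$, invariance gives
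$$\mathbb E_1[P^2\Lambda]=\sum_s\mathbb E_s[P^2]=p\,\mathbb E_1[P^2].$$
Hence $\mathbb E_1[P^2\mathbf 1\{\Lambda\le2p\}]\ge\frac12\mathbb E_1[P^2]$. By (A4), $Q(x)=\Pi_{V_0^\perp}x$ is bounded on $\{\Lambda\le2p\}$. So (3) holds in domain 1, with $\mathcal N(Q)=V_0$. Theorem 1(b) proves the claim.

*Part (b).* By sufficiency, each $F_s^*h^*$ is almost surely a measurable function of $h$ in domain $s$. Since $\rho_s>0$, this holds Lebesgue almost everywhere. The rank condition on the rows $F_s^*$ then makes $h^*$ a function of $h$ almost everywhere.

It follows that the polynomial map $(h,h^*)$ is invariant. By part (a),
$$\operatorname{rank}(h,h^*)\le\dim V_0=\operatorname{rank}h^*.$$
Wherever $Dh^*$ has maximal rank, the rows of $Dh$ therefore lie in its row space. This proves the inclusion of kernels outside a proper algebraic set. If $v\in\mathcal N(h^*)$, the polynomial map $\partial_vh$ vanishes almost everywhere, and hence identically. ∎

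## C Proofs of Section 3.3

### C.1 Proof of Theorem 5

Use the matrix $A_h$ of Section A.3, and let $h$ have $a$ coordinates. We first reduce to finitely many covariances, an idea that goes back to Zinger and Linnik (1964).

Let $\mathcal K$ be the compact ellipsoid of polynomials with $\deg Q\le k$ and $\mathbb EQ^2\le1$. The left side of the claimed inequality, denoted $e(Q)$, is a quadratic form in the coefficients of $Q$. So is
$$\Gamma_\alpha(Q)=\operatorname{Cov}(h^\alpha,Q^2),\qquad\alpha\in\mathbb N_0^a.$$
Choose a nonempty finite set $I$ such that the forms $\Gamma_\alpha$, $\alpha\in I$, span all the others.

If these forms vanish at $Q$, then $\mathbb E[P^2Q^2]=\mathbb E[P^2]\,\mathbb E[Q^2]$ for every $P\in\mathbb R[h]$. Thus $Q\in\mathcal B(h)$, and $e(Q)=0$ by (8). By (D3), there is an integer $b\ge1$ with
$$e(Q)^b\le C\sum_{\alpha\in I}\Gamma_\alpha(Q)^2\qquad(Q\in\mathcal K). \tag{9}$$

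Let $\Delta$ and $\mathcal V$ correspond to the pair $(h(X),Q(X))$. Then $|\Gamma_\alpha(Q)|=|\partial_t^\alpha\partial_s^2\Delta(0)|$. The weight defining $\mathcal V$ is bounded below on the unit ball $\mathbb B'$ of $\mathbb R^{a+1}$, so $\|\Delta\|_{L^2(\mathbb B')}\le C\mathcal V^{1/2}$.

Put $\ell=2+\max_{\alpha\in I}|\alpha|$, and let $T$ be the Taylor polynomial of $\Delta$ of order $\ell$ at zero. By (A1), $|\Delta-T|\le C\epsilon^{\ell+1}$ on $\epsilon\mathbb B'$, uniformly over $Q\in\mathcal K$ and $0<\epsilon\le1$. Equivalence of norms on polynomials of degree at most $\ell$ gives, for $\alpha\in I$,
$$\epsilon^\ell|\Gamma_\alpha(Q)|\le C\|T(\epsilon\,\cdot)\|_{L^2(\mathbb B')}\le C\big(\epsilon^{-(a+1)/2}\mathcal V^{1/2}+\epsilon^{\ell+1}\big).$$
If $0<\mathcal V\le1$, take $\epsilon=\mathcal V^{1/(2\ell+a+3)}$. Then $|\Gamma_\alpha(Q)|\le C\epsilon$, and (9) proves the theorem. If $\mathcal V=0$, let $\epsilon\to0$. If $\mathcal V>1$, use $e(Q)\le1$. ∎

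### C.2 Proof of Theorem 6

*Upper bound.* By (2) and (A6), $Q^*(X_T)$ is independent of $g(X_T)$. Theorem 1(a) gives $Q^*(x)=q(Ax)$ with $\deg q\le k$ and $d-r$ rows, after adding zero rows if necessary. Thus, for every $F$, the classifier with score $f=F\hat h+Q^*$ belongs to $\mathcal C$.

Where this classifier differs from the Bayes rule,
$$|2\sigma(f_T^*)-1|\le\tfrac12|f_T^*|\le\tfrac12|f-f_T^*|.$$
Its excess risk is therefore at most $\frac12\mathbb E|F\hat h-F_T^*h^*|$.

For fixed $x$, the score defining $\mathcal C$ is a polynomial of degree at most $k+1$ in $r+d(d-r)+K\le K+d^2$ parameters. Result (D4) completes the upper bound.

*Lower bound.* We use Assouad's method. Write $x=(z,w)\in\mathbb R^r\times\mathbb R^{d-r}$. Choose points $a_1,\dots,a_K\in\mathbb R^{d-r}$ and polynomials $\ell_1,\dots,\ell_K$ of degree at most $k$ with $\ell_i(a_j)=\delta_{ij}$. Take disjoint balls $B_j$ centred at $a_j$ on which $\sum_i|\ell_i-\delta_{ij}|\le1/2$.

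Let $Z\sim N(0,I_r)$ and $W=a_J+\tau\xi$, where $J$ is uniform on $[K]$, $\xi\sim N(0,I_{d-r})$, and $Z,J,\xi$ are independent. For small $\tau>0$,
$$\pi_j:=\mathbb P(W\in B_j)\ge\frac1{2K},\qquad \mathbb E\,\ell_j(W)^2\le\frac2K\qquad(j\in[K]).$$
By Remark 1, $X_T=(Z,W)$ satisfies Assumption 1.

Let $h^*$ apply the standard normal distribution function to each coordinate of $z$, and set $F_T^*=0$. With $\theta=\min\{1,\sqrt{K/m}\}$, define
$$Q_\omega(x)=\theta\sum_j\omega_j\ell_j(w),\qquad\omega\in\{-1,1\}^K.$$
Each of these models satisfies Assumption 3. On $\{w\in B_j\}$, the sign of $Q_\omega$ is $\omega_j$, and $|2\sigma(Q_\omega)-1|\ge\tanh(\theta/4)$.

The Kullback–Leibler divergence between $\mathrm{Ber}(\sigma(u))$ and $\mathrm{Ber}(\sigma(u'))$ is at most $(u-u')^2/8$. If $\omega$ and $\omega'$ differ only at $j$, the two sample laws therefore have divergence at most $m\theta^2/K\le1$. By Pinsker's inequality, their total variation distance is at most $2^{-1/2}$.

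For any estimator, consider the probability that a fresh input has $w\in B_j$ and is classified differently from the Bayes rule. The sum of its expectations under $\omega$ and $\omega'$ is at least $\pi_j(1-2^{-1/2})$. Averaging over $\omega$ and summing over $j$ gives
$$\max_\omega\mathbb E_\omega\,\mathcal E\ge\frac{1-2^{-1/2}}{4}\tanh(\theta/4)\ge c\,\theta.\qquad∎$$

## D Theorems cited in the proofs

**(D1) Jacobian criterion.** Real polynomials $g_1,\dots,g_a$ on a finite-dimensional space are algebraically independent if and only if their Jacobian has rank $a$ at some point.

**(D2) Darmois–Skitovich theorem** (Kagan et al., 1973, Chapter 3). Let $Z_1,\dots,Z_d$ be independent. If $\sum_la_lZ_l$ and $\sum_lb_lZ_l$ are independent, then $Z_l$ is Gaussian whenever $a_lb_l\ne0$.

**(D3) Łojasiewicz inequality** (Bochnak et al., 1998, Corollary 2.6.7). Let $f,g$ be continuous semialgebraic functions on a compact semialgebraic set, with $f^{-1}(0)\subseteq g^{-1}(0)$. Then $|g|^b\le C|f|$ for some integer $b\ge1$ and constant $C$.

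**(D4) VC bounds.** If a score is, for each input, a polynomial of degree at most $\ell$ in $D$ parameters, the class of its signs has VC dimension at most $2D\log_2(12\ell)$ (Anthony and Bartlett, 1999, Theorem 8.3). For a class of VC dimension $v$, the expected risk of an empirical risk minimizer on $m$ observations exceeds the infimum over the class by at most $C\sqrt{v/m}$, with $C$ universal (Boucheron et al., 2005, Section 3).
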